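# Common-Cause Subtheories and Their Power of Causal Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Markovian causal models of Barrett, Friend, and Kissinger, the channels that distribute a system to its children are drawn from a chosen "common-cause" subtheory. Functions and autonomous quantum channels are known to be good choices for causal identification. We ask what the other choices can do. For finite-dimensional, strictly positive models, classical or quantum, we show that the subtheories containing all reversible channels fall into three types. Suppose one locus can only be observed, through a complete set of measure-and-prepare instruments, while the others can be controlled. Type I always guarantees identification. Type II does so exactly when no child of that locus is its sibling, and type III exactly when no child is joined to it by a chain of siblings. The criteria for types I and III extend to any set of observed loci. The criterion for type II extends under a non-adjacency condition, which cannot simply be dropped. It follows that, among these subtheories, the autonomous channels are the only quantum choice giving identification on every graph, and the functions are the largest classical choice. Type II consists of theories of linearly surjective channels. Its power comes from a theorem that a model with such common causes is determined by its marginals on sets of siblings.

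**Keywords and phrases** causal identification, common causes, process theories, quantum combs, tensor networks

## 1 Introduction

Observations predict the effects of interventions only when something is assumed about where correlations come from. The standard assumption is that a variable is the complete common cause of its children. Its quantum counterparts have been motivated by analogy with classical conditional independence and by the structure of unitary dynamics [5, 1, 3]. Barrett, Friend, and Kissinger [2] turn the assumption into a parameter. The map distributing a system to its children must belong to a *common-cause subtheory*, and any subtheory with discarding may be chosen. On a three-vertex graph, they prove that functions and autonomous channels (unitaries followed by discarding) permit identification from restricted observations. They also show that arbitrary stochastic maps, and isometries with discarding, do not.

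These examples leave most values of the parameter unexplored. One could allow a little noise, a supply of maximally mixed ancillas, or one particular channel known to occur in the laboratory. The resulting subtheory need not be convex or closed, and it need not contain any state of a non-trivial system. The usual counterexamples, which insert a shared latent state, are then unavailable. It is not evident whether such a subtheory keeps all, some, or none of the inferential power of the Markov condition.

We answer this question for *replete* subtheories, those containing all reversible channels. This requirement says that the assumption does not depend on the choice of a basis or a labeling. Two properties of channels, determinism and linear surjectivity, divide the replete subtheories into three types, and Theorem 14 gives a graphical criterion for identifying strictly positive models of each type. The criteria are necessary and sufficient, with one restriction: for the intermediate type, sufficiency is proved when the confounded observed loci are pairwise non-adjacent.

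One consequence is that the quantum definition in [2] is forced by the demand for identification. After a single non-autonomous channel is adjoined, identification on the three-vertex graph requires instruments that span all maps at the middle vertex. The ambiguity does not shrink as the adjoined channel approaches an autonomous one, provided the root system may be large. Another consequence is that conditional independence is not the only useful assumption about common causes. Surjective channels may correlate their outputs, yet they give identification on graphs where arbitrary channels do not.

Two of the sufficiency statements adapt known arguments. For type I, the classical case is treated by Friend, Kissinger, Spekkens, and Wolfe [7], and the quantum case iterates the argument of [2]. For type III we use the c-component factorization of Tian and Pearl [13], versions of which were carried to quantum combs in [6]. The new results are necessity for *every* subtheory of types II and III, and sufficiency for type II. Surjectivity resembles the completeness conditions of proximal causal inference [8]. Our use of it draws on the gauge arguments for injective tensor networks [9].

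## 2 Causal models and instruments

Throughout, $\mathcal C$ is either $\mathbf{Mat}[\mathbb R_+]$, the theory of non-negative matrices, or $\mathbf{CPM}$, the theory of completely positive maps between finite-dimensional quantum systems. A *channel* is a stochastic or trace-preserving process. A subtheory is closed under sequential and parallel composition.

To each object $X$ we attach an algebra $\mathcal A_X$, consisting of the diagonal complex matrices in the classical case and of all operators in the quantum case. A channel $\Phi:X\to Y$ has a unital, completely positive adjoint $\Phi^*:\mathcal A_Y\to\mathcal A_X$. We regard states as normalized positive functionals. Our proofs apply to both theories if, in the classical case, "unit vector," "subspace," and "unitary" are read as standard basis vector, coordinate subspace, and permutation matrix.

Let $G$ be a finite directed acyclic graph (DAG), whose vertices are called *loci*. We write $\mathrm{Ch}(X)$ for the children of $X$, and $\mathrm{Pa}(T)$ for the loci having a child in the set $T$. The next two definitions unpack those of [2].

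▶ **Definition 1.** Let $\mathcal D$ be a subtheory of channels containing all discarding maps. A *$G$-based, $(\mathcal C,\mathcal D)$-valued model* assigns an object to each locus and each edge, and two channels to each locus $X$. The *mechanism* goes from the in-edges of $X$ to $X$. The *common-cause map* goes from $X$ to its out-edges and belongs to $\mathcal D$. We denote their adjoints by
$$h_X:\mathcal A_X\to\bigotimes_{e\text{ into }X}\mathcal A_e,\qquad \Psi_X:\bigotimes_{e\text{ out of }X}\mathcal A_e\to\mathcal A_X .$$

▶ **Definition 2.** A model is *strictly positive* if every mechanism has positive entries (classically) or full Choi rank (quantumly).

In a strictly positive model, $h_X(E)$ is positive definite for every non-zero $E\geq0$.

Joining the edges produces the comb of the model, which is the quantity to be identified. We work with its adjoint
$$W=\Big(\bigotimes_X\Psi_X\Big)\circ\Big(\bigotimes_Xh_X\Big):\ \bigotimes_X\mathcal A_X\to\bigotimes_X\mathcal A_X .$$
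The *marginal* $W_T$ is the restriction of $W$ to $\mathcal A_T=\bigotimes_{X\in T}\mathcal A_X$, with $1$ inserted in the other arguments. It describes what arrives at $T$ when the systems leaving $\mathrm{Pa}(T)$ are set by intervention. Its values are the identity on every factor outside $\mathrm{Pa}(T)$.

An *instrument* at $X$ is a finite family of processes $X\to X$, its *branches*, that sum to a channel. Given an instrument at each locus, the branches $\phi_X$ occur jointly with probability
$$\mathrm{Tr}\Big(W\circ\bigotimes_X\phi_X^*\Big),\tag{1}$$
where $\mathrm{Tr}$ is the trace of a linear map. A non-zero branch is *$\circ$-separable*, or measure-and-prepare, if $\phi^*(a)=\tau(a)E$ for a state $\tau$ and a non-zero effect $E\geq0$. We denote it by $(E,\tau)$. For such branches, (1) equals $(\bigotimes\tau_X)\big(W(\bigotimes E_X)\big)$. Zero branches are ignored, and the identity instrument is always accessible.

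▶ **Definition 3.** A set of instruments with $\circ$-separable branches is *complete* if its effects span $\mathcal A_X$ and its states span the dual space. An arbitrary set of instruments is *spanning* if the adjoints of its branches, together with the identity, span all linear maps on $\mathcal A_X$.

▶ **Example 4.** Classical perfect passive observation is complete, and so is the set of quantum orthonormal basis measurements. In dimension at least two, neither is spanning. Their branches have adjoints $a\mapsto\mathrm{tr}(\Pi a)\Pi$, with $\Pi$ a rank-one projector. Like the identity, these are symmetric for the bilinear form $\mathrm{tr}(ab)$.

We allow some loci to be fully controlled, and write $O$ for those that can only be observed.

▶ **Definition 5.** The pair $(G,O)$ is *$\mathcal D$-identifiable* if the following holds for every choice of objects at the loci and of complete sets at the loci in $O$. Declare those sets accessible in $O$, and all instruments accessible elsewhere. Then any two strictly positive $G$-based, $(\mathcal C,\mathcal D)$-valued models that give the same probabilities for all accessible instruments have the same comb.

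The objects on the edges are unknown and may differ between the two models. The problem studied in [2] is the case in which $O$ contains every locus.

## 3 Three types of common-cause subtheory

▶ **Definition 6.** A subtheory of channels is *replete* if it contains all discarding maps and all unitary channels.

▶ **Definition 7.** A channel $\Phi$ is *deterministic* if $\Phi^*$ is multiplicative. It is *surjective* if it is surjective as a linear map, or equivalently if $\Phi^*$ is injective. The surjective channels form a replete subtheory $\mathbf{Surj}$.

This notion of determinism is the usual one for quantum Markov categories [10]. The deterministic classical channels form the theory $\mathbf{Func}$ of functions. A unital $*$-homomorphism between full matrix algebras is unitarily equivalent to $a\mapsto a\otimes1$, so the deterministic quantum channels form the theory $\mathbf{Unitary}_\bullet$ of autonomous channels. Every other channel can toss a coin, in the following sense.

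▶ **Lemma 8.** *If $\Phi$ is not deterministic, there are a projector $p$, a unit vector $v$, and a number $0<\mu<1$ with $\Phi^*(p)v=\mu v$.*

**Proof.** Otherwise $\Phi^*(p)$ is a projector whenever $p$ is. Choi's multiplicative domain theorem [4] says that if $\Psi$ is unital and completely positive, $a$ is self-adjoint, and $\Psi(a^2)=\Psi(a)^2$, then $\Psi(ab)=\Psi(a)\Psi(b)$ for all $b$. Since projectors span the algebra, $\Phi^*$ is multiplicative. ◀

▶ **Definition 9.** A replete subtheory has *type I* if all its channels are deterministic. It has *type II* if it does not have type I and all its channels are surjective. Otherwise it has *type III*.

▶ **Example 10.** The only quantum subtheory of type I is $\mathbf{Unitary}_\bullet$. The classical ones are the replete subtheories of $\mathbf{Func}$.

The largest subtheory of type II is $\mathbf{Surj}$. Another is generated by unitaries, discarding, and one two-level channel $\rho\mapsto(1-\lambda)\rho+\lambda\,\mathrm{tr}(\rho)1/2$ with $0<\lambda<1$.

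Taking $\lambda=1$ gives type III. So does adjoining any non-deterministic channel to $\mathbf{Func}$, because copying is not surjective.

## 4 Surjective common causes and sibling marginals

▶ **Definition 11.** Distinct loci are *siblings* if they have a common parent. A *sibling class* is a connected component of the sibling relation. A *sibling set* is a singleton or a non-empty subset of some $\mathrm{Ch}(X)$.

When the common-cause maps are deterministic, $\bigotimes_X\Psi_X$ is multiplicative, and so
$$W\Big(\bigotimes_XE_X\Big)=\prod_XW_{\{X\}}(E_X).\tag{2}$$
This is the Markov factorization. It shows that the marginals on single loci determine the comb.

For arbitrary common-cause maps, all children of a locus lie in one sibling class. The sets $\mathrm{Pa}(C)$ for different classes $C$ are therefore disjoint, and
$$W\Big(\bigotimes_XE_X\Big)=\prod_CW_C\Big(\bigotimes_{X\in C}E_X\Big),\tag{3}$$
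where the factors act on disjoint systems. Here the marginals on sibling sets need not suffice. Suppose two common-cause maps generate independent uniform signs $s$ and $t$, each shared by two children, with one child in common. Then the outcomes $(s,st,t)$ and $(s,-st,t)$ have the same marginals on all pairs.

Surjectivity excludes this behavior, although it implies no conditional independence.

▶ **Theorem 12.** *Two $G$-based, $(\mathcal C,\mathbf{Surj})$-valued models with the same objects at the loci and the same marginals on all sibling sets have the same comb.*

The proof is in Appendix A. It does not recover the individual common-cause maps, which need not be determined by the comb. Instead it transforms one model into the other, one sibling set at a time.

## 5 Identification

▶ **Definition 13.** A locus is *confounded* if it has a child in its own sibling class. It is *directly confounded* if it has a child among its siblings.

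Thus $Y$ is directly confounded exactly when it is the middle locus of a *triangle* $X\to Y\to Z$, $X\to Z$. The triangle is the graph treated in [2].

▶ **Theorem 14.** *Let $\mathcal D$ be a replete subtheory, $G$ a DAG, and $O$ a set of loci.*

1. *If $\mathcal D$ has type I, then $(G,O)$ is $\mathcal D$-identifiable.*
2. *If $\mathcal D$ has type II and no edge joins two confounded loci of $O$, then $(G,O)$ is $\mathcal D$-identifiable if and only if no locus of $O$ is directly confounded.*
3. *If $\mathcal D$ has type III, then $(G,O)$ is $\mathcal D$-identifiable if and only if no locus of $O$ is confounded.*

The condition on edges in part 2 is automatic when $O$ is a single locus. Part 3 says that a subtheory of type III, however small, identifies the same pairs $(G,O)$ as the theory of all channels.

Sufficiency is proved in Appendix A. Necessity follows from Example 4 and the next theorem, proved in Appendix B. It applies to instruments of any kind and needs no condition on edges.

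▶ **Theorem 15.** *Suppose that $\mathcal D$ has type II and $Y$ is directly confounded, or that $\mathcal D$ has type III and $Y$ is confounded. Fix any object and any non-spanning accessible set at $Y$. Then, for suitable objects at the other loci, there are two strictly positive $(\mathcal C,\mathcal D)$-valued models with different combs that give the same probabilities for all accessible instruments at $Y$ and all instruments elsewhere.*

*If $Y$ is directly confounded, the models can be chosen so that some interventional probability differs by at least a constant $c>0$ depending only on the object and accessible set at $Y$.*

In particular, $c$ does not depend on $\mathcal D$. Weaker noise is compensated by a larger system at one parent of $Y$. We obtain the following characterization of the Markov condition.

▶ **Corollary 16.** *For a replete subtheory $\mathcal D$, the following are equivalent.*

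- *(a) $\mathcal D=\mathbf{Unitary}_\bullet$ in the quantum case, or $\mathcal D\subseteq\mathbf{Func}$ in the classical case.*
- *(b) Every $A:X\to e\otimes f$ in $\mathcal D$ satisfies $A^*(a\otimes b)=A^*(a\otimes1)A^*(1\otimes b)$ for all $a,b$.*
- *(c) Every DAG is $\mathcal D$-identifiable with all loci in $O$.*
- *(d) For some object and non-spanning accessible set at the middle locus of the triangle, strictly positive models are identifiable whenever all instruments are accessible at the other two loci, whatever the objects there.*

**Proof.** Condition (a) says that $\mathcal D$ has type I. It implies (c) by Theorem 14, and (c) implies (d) by Example 4. Theorem 15 shows that (d) implies (a). Clearly (a) implies (b). If (a) fails, take the channel of Lemma 21 with $m=2$. On the vector $u_0$, the operator $A^*(p_j\otimes q_j)$ has eigenvalue $\pi_j$, whereas $A^*(p_j\otimes1)A^*(1\otimes q_j)$ has eigenvalue $\pi_j^2\neq\pi_j$. So (b) fails. ◀

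Condition (b) is the adjoint form of the conditional independence equation of [2, Eq. 8] and [1]. A single non-autonomous channel can satisfy it, for instance the quantum channel that measures in a basis and copies the result. But this channel is not surjective, so every replete subtheory of $\mathbf{CPM}$ containing it has type III.

▶ **Example 17.** Let every locus be in $O$. The triangle is identifiable exactly for type I. Now consider the pentagon
$$Y\leftarrow X_1\to M\leftarrow X_2\to Z,\qquad Y\to Z.$$
Its only confounded locus is $Y$, which is not directly confounded. So the pentagon is identifiable exactly for types I and II. These two graphs distinguish all three types in the purely observational setting of [2].

▶ **Example 18.** The condition on edges in Theorem 14(2) cannot simply be dropped. Consider the graph with edges
$$X_i\to Y_i,\quad X_i\to Z\quad(i=1,2,3),\qquad Y_1\to Y_2\to Y_3\to Y_4\to Z,\qquad Y_1\to Y_4 .$$
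It has no triangle. Nevertheless, two strictly positive classical models with surjective common-cause maps agree under perfect passive observation at all loci, although $Y_4$ influences $Z$ in only one of them. They are given in Appendix B.

## 6 Conclusion

Among replete subtheories, identification on every graph singles out the autonomous channels in quantum theory and the subtheories of functions in classical theory. When one locus is restricted to observation, exactly one level of identifying power lies between these theories and the theory of all channels, and it is characterized by surjectivity.

The classification is incomplete for type II when confounded observed loci are adjacent. Example 18 shows that further obstructions then appear, and we do not know whether they are the same for all subtheories of that type. We have also not treated subtheories with a preferred basis, or models with a fixed dimension bound at every locus.

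## A Identifiability proofs

Number the loci $1,\dots,n$ so that parents precede children. When two models are compared, primes denote the second.

### A.1 Types I and III

Take two models with the same accessible probabilities, as in Definition 5. For accessible $\circ$-separable branches $(E_j,\tau_j)$, put
$$P_k=(\tau_1\otimes\dots\otimes\tau_n)\big(W(E_1\otimes\dots\otimes E_k\otimes1\otimes\dots\otimes1)\big).$$
This is the probability of the first $k$ branches when identity instruments are used at the later loci. Hence $P_k=P'_k$. Strict positivity gives $P_k>0$.

**Proof of Theorem 14(1).** Write $K_j=W_{\{j\}}$. For non-zero $E\geq0$, the operator $K_j(E)$ is invertible and acts only on factors before $j$. We claim that if $\Theta\in\mathcal A_1\otimes\dots\otimes\mathcal A_k$ satisfies
$$(\tau_1\otimes\dots\otimes\tau_k)\big(K_1(E_1)\cdots K_k(E_k)\,\Theta\big)=0$$
for all accessible $\circ$-separable branches, then $\Theta=0$.

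This is trivial for $k=0$. For $k>0$, fix $(E_k,\tau_k)$. The claim for $k-1$ gives $K_k(E_k)\,(\mathrm{id}\otimes\tau_k)(\Theta)=0$. Since $K_k(E_k)$ is invertible and the states $\tau_k$ span, $\Theta=0$.

Now suppose $K_j=K_j'$ for $j\leq k$. By (2) and $P_{k+1}=P'_{k+1}$, the claim applies to $\Theta=K_{k+1}(E)-K'_{k+1}(E)$ for each accessible effect $E$. These effects span, so $K_{k+1}=K'_{k+1}$. Induction and (2) give $W=W'$. ◀

The next lemma holds for any common-cause subtheory.

▶ **Lemma 19.** *Let $L$ be the set of confounded loci in $O$, and let $D=W-W'$. For all accessible $\circ$-separable branches $(E_Y,\tau_Y)$ at the loci $Y\in L$, and all $a\in\bigotimes_{X\notin L}\mathcal A_X$,*
$$\Big(\bigotimes_{Y\in L}\tau_Y\otimes\mathrm{id}\Big)D\Big(\bigotimes_{Y\in L}E_Y\otimes a\Big)=0 .$$

**Proof.** By (3), $P_k=\prod_Cq_{C,k}$, where
$$q_{C,k}=\Big(\bigotimes_j\tau_j\Big)W_C\Big(\bigotimes_{j\in C,\ j\leq k}E_j\Big).$$
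Passing from $k-1$ to $k$ changes only the factor whose class contains $k$. Therefore $q_{C,n}=\prod_{k\in C}P_k/P_{k-1}$, and so $q_{C,n}=q'_{C,n}$.

The quantity $q_{C,n}$ involves $E_X$ only for $X\in C$, and $\tau_X$ only for $X\in\mathrm{Pa}(C)$. It involves both only if $X$ is confounded. At a locus in $O\setminus L$, it thus involves at most one of them, which ranges over a spanning set. At a locus outside $O$, the two range independently over spanning sets. By multilinearity, $q_{C,n}=q'_{C,n}$ remains true for arbitrary effects and states outside $L$. Multiplying over $C$ and extending linearly proves the lemma. ◀

**Proof of sufficiency in Theorem 14(3).** Apply Lemma 19 with $L=\emptyset$. ◀

### A.2 Aligning surjective models

It is convenient to forget positivity. A *linear model* has a finite-dimensional vector space $\mathcal K_e$ with a distinguished vector $1$ on each edge. It has linear maps $h_X$ and $\Psi_X$ as in Definition 1, with $\mathcal K_e$ in place of $\mathcal A_e$. All these maps preserve $1$, and each $\Psi_X$ is injective. We define $W$ and $W_T$ as before.

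The *support* of a subspace of a tensor product on one factor is the span of its contractions with linear functionals on the other factors. We use three elementary facts:

- A subspace lies in the tensor product of its supports.
- Injective maps applied factorwise carry supports to supports.
- Supports of tensor products of non-zero subspaces are the tensor products of their supports.

Call a linear model *minimal* if, for each edge $X\to Y$, the space $\mathcal K_{XY}$ is the support of $\mathrm{im}\,h_Y$ on that edge. A $(\mathcal C,\mathbf{Surj})$-valued model yields a minimal linear model with the same $W$, by shrinking each $\mathcal A_e$ to this support and restricting the maps $\Psi_X$.

Put $h_T=\bigotimes_{Y\in T}h_Y$ and $\mathcal K_{X,T}=\bigotimes_{Y\in T\cap\mathrm{Ch}(X)}\mathcal K_{XY}$. We view $\mathcal K_{X,T}$ as a subspace of the domain of $\Psi_X$ by inserting $1$ on the remaining edges.

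▶ **Lemma 20.** *Suppose two minimal linear models have $W_T=W'_T$ for every $T$ in a family $\Delta$. Then the second can be replaced by a minimal linear model with the same $W'$ such that:*

1. *for $Y\in\bigcup\Delta$, the spaces on the in-edges of $Y$ coincide in the two models, and $h'_Y=h_Y$;*
2. *for $T\in\Delta$ and every $X$, the maps $\Psi'_X$ and $\Psi_X$ agree on $\mathcal K_{X,T}$.*

**Proof.** By minimality and the facts above, the support of $\mathrm{im}\,W_T$ on $\mathcal A_X$ is $\Psi_X(\mathcal K_{X,T})$. Thus, whenever $W_T=W'_T$, there are unique isomorphisms $g_X:\mathcal K_{X,T}\to\mathcal K'_{X,T}$ with $\Psi'_Xg_X=\Psi_X$ on $\mathcal K_{X,T}$. Injectivity of the maps $\Psi'_X$ gives $g_X(1)=1$ and
$$\Big(\bigotimes_Xg_X\Big)h_T=h'_T.\tag{4}$$

First apply this to $T=\{Y\}$ for each $Y\in\bigcup\Delta$. Identifying $\mathcal K'_{XY}$ with $\mathcal K_{XY}$ through $g_X$ achieves condition 1.

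Next treat the members of $\Delta$ one at a time. For the current member $T$, each $g_X$ is now an automorphism, and (4) says that $(\bigotimes g_X)h_T=h_T=h'_T$. Replace every $\Psi'_X$ by $\Psi'_X\circ(g_X\otimes\mathrm{id})$, where the identity acts on the out-edges not leading to $T$. This preserves $W'$, minimality, and condition 1. It achieves condition 2 for $T$.

It remains to see that condition 2 survives for a previously treated $T_0$. Before the replacement, $\Psi'_X$ and $\Psi_X$ agree on $\mathcal K_{X,T\cap T_0}$, so $g_X$ fixes that subspace pointwise. Hence $g_X\otimes\mathrm{id}$ fixes $\mathcal K_{X,T_0}=\mathcal K_{X,T\cap T_0}\otimes\mathcal K_{X,T_0\setminus T}$ pointwise, as required. ◀

**Proof of Theorem 12.** Pass to minimal linear models and apply Lemma 20 to the family of all sibling sets. The two linear models become identical. ◀

### A.3 Type II

**Proof of sufficiency in Theorem 14(2).** Take two models with the same accessible probabilities, and let $L$ and $D$ be as in Lemma 19. By hypothesis, a locus in $L$ has no child in $L$ and no child among its siblings.

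Suppose $D\neq0$. Give a set of loci $S$ the weight $\sum_{j\in S}2^j$. By Theorem 12 there is a sibling set $T$ with $D_T\neq0$. Choose one of least weight, and let $M=L\cap\mathrm{Pa}(T)$. Then $M\cap T=\emptyset$, since a locus in both would be a sibling of one of its children. Also $M\cap\mathrm{Pa}(M)=\emptyset$.

*Step 1: removing the other observed loci.* A locus $Y\in L\setminus M$ has no child in $T\cup L$. So, for arguments in $\mathcal A_{T\cup L}$, the state $\tau_Y$ drops out of the equation in Lemma 19. By completeness, $E_Y$ may then be replaced by any element of $\mathcal A_Y$. We take it to be $1$ when $Y\notin T$, and obtain
$$\Big(\bigotimes_{Y\in M}\tau_Y\otimes\mathrm{id}\Big)D_{T\cup M}\Big(a\otimes\bigotimes_{Y\in M}E_Y\Big)=0\tag{5}$$
for all $a\in\mathcal A_T$ and all accessible $\circ$-separable branches at $M$.

*Step 2: aligning the parents of $M$.* For $X\in\mathrm{Pa}(M)$, consider the sibling set $T_X=\mathrm{Ch}(X)\cap(T\cup M)$. Let $j$ be the last locus in $T_X\cap M$, and let $l\in T$ be a child of $j$. Then $l>j$, and $l\notin T_X$ because $j$ and $l$ are not siblings. In passing from $T$ to $T_X$ we lose weight at least $2^l$ and gain less than $2^{j+1}\leq2^l$. So $T_X$ is lighter than $T$, and $D_{T_X}=0$.

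Pass to minimal linear models and apply Lemma 20 to the sets $T_X$. They cover $M$, since every confounded locus has a parent. We may therefore assume that $h'_Y=h_Y$ for $Y\in M$, and that $\Psi'_X=\Psi_X$ on the common space $\mathcal K_{X,T\cup M}$ for $X\in\mathrm{Pa}(M)$.

*Step 3: cancellation.* Fix $a\in\mathcal A_T$ and put
$$\zeta=\Big(\bigotimes_{X\notin\mathrm{Pa}(M)}\Psi_X\otimes\mathrm{id}\Big)h_T(a)-\Big(\bigotimes_{X\notin\mathrm{Pa}(M)}\Psi'_X\otimes\mathrm{id}\Big)h'_T(a).$$
This lies in $\bigotimes_{X\notin\mathrm{Pa}(M)}\mathcal A_X\otimes\bigotimes_{X\in\mathrm{Pa}(M)}\mathcal K_{X,T}$. By Step 2,
$$D_{T\cup M}\Big(a\otimes\bigotimes_{Y\in M}E_Y\Big)=\Big(\mathrm{id}\otimes\bigotimes_{X\in\mathrm{Pa}(M)}\Psi_X\Big)\Big(\zeta\otimes\bigotimes_{Y\in M}h_Y(E_Y)\Big).\tag{6}$$
Since $M\cap\mathrm{Pa}(M)=\emptyset$, the states in (5) act on factors of $\zeta$ that the maps $\Psi_X$ in (6) leave alone. Those maps are injective, so
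$$\Big[\Big(\bigotimes_{Y\in M}\tau_Y\otimes\mathrm{id}\Big)\zeta\Big]\otimes\bigotimes_{Y\in M}h_Y(E_Y)=0 .$$
Each $h_Y(E_Y)$ is non-zero by strict positivity, so the bracket vanishes. The states span, so $\zeta=0$. Setting every $E_Y=1$ in (6) gives $D_T(a)=0$. As $a$ was arbitrary, this contradicts the choice of $T$. ◀

## B Non-identifiability proofs

### B.1 Channels generated by a subtheory

The first lemma produces two inputs that look alike to one child, although only the first correlates that child with its sibling.

▶ **Lemma 21.** *Let $\mathcal D$ have type II or III, and let $m\geq2$. There are a channel $A:X\to e\otimes f$ in $\mathcal D$, orthogonal unit vectors $u_0,u_1$ of $X$, projectors $p_j$ on $e$ summing to $1$, mutually orthogonal projectors $q_j$ on $f$, and numbers $\pi_j\geq1/(2m)$ summing to $1$, for $j\in\mathbb Z_m$, such that*
$$A^*(p_j\otimes1)u_i=\pi_ju_i\quad(i=0,1),\qquad A^*(p_j\otimes q_l)u_0=\delta_{jl}\pi_ju_0,\qquad A^*(p_j\otimes q_l)u_1=0 .$$
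*Moreover, with $R=|u_0\rangle\langle u_0|-|u_1\rangle\langle u_1|$, there is $A':X\to e\otimes f$ in $\mathcal D$ such that*
$$(A^*-A'^*)(p_j\otimes1)=0,\qquad(A^*-A'^*)(p_j\otimes q_l)=\delta_{jl}\pi_jR.\tag{7}$$

**Proof.** Take a non-deterministic $\Phi\in\mathcal D$, with $p,v,\mu$ as in Lemma 8. Choose $r$ with $\max(\mu,1-\mu)^r\leq1/(2m)$, and let $e$ be the output of $\Phi^{\otimes r}$. Consider the $2^r$ tensor products of $p$ and $1-p$. Their images under $(\Phi^{\otimes r})^*$ have $v^{\otimes r}$ as an eigenvector, with eigenvalues that sum to $1$ and are at most $1/(2m)$.

Group these products into $m$ cells. Fill each of the first $m-1$ cells until its total eigenvalue first reaches $1/(2m)$. That total is less than $1/m$, so more than $1/m$ remains for the last cell. Let $p_j$ be the sum of the projectors in cell $j$, and $\pi_j$ its total eigenvalue.

Let $f$ have basis $|g,i\rangle$, with $g\in\mathbb Z_m$ and $i\in\{0,1\}$. Put $S|g,i\rangle=|g+1,i\rangle$ and $q_l=|l,0\rangle\langle l,0|$. Let $A$ be $\Phi^{\otimes r}\otimes\mathrm{id}_f$ followed by the unitary $\sum_jp_j\otimes S^j$. Then
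$$A^*(p_j\otimes1)=(\Phi^{\otimes r})^*(p_j)\otimes1,\qquad A^*(p_j\otimes q_l)=(\Phi^{\otimes r})^*(p_j)\otimes q_{l-j}.$$
The vectors $u_i=v^{\otimes r}\otimes|0,i\rangle$ satisfy the first assertion.

Let $A'$ be $A$ preceded by the unitary $U$ that exchanges $u_0$ and $u_1$ and fixes their orthogonal complement. If $H$ is self-adjoint and $Hu_i=\lambda_iu_i$, then $H-U^\dagger HU=(\lambda_0-\lambda_1)R$. This gives (7). ◀

The second lemma produces observables with mean zero on every input that are nevertheless correlated with a sibling. No surjective channel has such observables.

▶ **Lemma 22.** *Let $\mathcal D$ have type III, and let $m\geq2$. There are a channel $B:X\to e\otimes f$ in $\mathcal D$ with $\dim X\geq2$, self-adjoint elements $s_1,\dots,s_m\in\mathcal A_e$ and $t_1,\dots,t_m\in\mathcal A_f$, and a non-zero $Q\in\mathcal A_X$, such that*
$$B^*(s_j\otimes1)=0,\qquad B^*(s_j\otimes t_l)=\delta_{jl}Q.\tag{8}$$

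**Proof.** We first find $\Gamma\in\mathcal D$ and a self-adjoint $w$ whose positive and negative parts satisfy
$$\Gamma^*(w_+)=\Gamma^*(w_-)\neq0.\tag{9}$$
Take a non-surjective $\Gamma_0\in\mathcal D$. The kernel of $\Gamma_0^*$ is closed under adjoints, so it contains a non-zero self-adjoint element. Either this element satisfies (9), or $\Gamma_0^*$ annihilates both its parts.

In the latter case $\Gamma_0^*(|\xi\rangle\langle\xi|)=0$ for some unit vector $\xi$, and we extract a pure state by compression, as in algorithmic cooling [11]. Let $J$ be the output of $\Gamma_0$, of dimension $d$. Take a non-deterministic $\Phi\in\mathcal D$ with input $X_0$, and $p,v,\mu$ as in Lemma 8. Choose $r$ with $(d-1)^r\dim X_0\leq d^r$. Every output of $\Gamma_0^{\otimes r}\otimes\mathrm{id}_{X_0}$ is supported on $(\xi^\perp)^{\otimes r}\otimes X_0$, and some unitary carries this subspace into $J^{\otimes r}\otimes v$. Apply that unitary, discard $J^{\otimes r}$, and apply $\Phi$. The resulting $\Gamma\in\mathcal D$ has $\Gamma^*(p)=\mu1$, so $w=p-\mu1$ satisfies (9).

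Let $\rho$ be the common value in (9). Let $\Pi_+$ be the support projector of $w_+$, and $\Pi_-=1-\Pi_+$. Choose $n$ with $2^n\geq2m$. For $\omega\in\{+,-\}^n$, put $w_\omega=\bigotimes_iw_{\omega_i}$ and $\Pi_\omega=\bigotimes_i\Pi_{\omega_i}$. Label $2m$ distinct strings by the pairs $(j,\pm)$.

Let $f$ consist of $m$ two-level systems, and let $t_l$ be $\mathrm{diag}(1,-1)$ on the $l$th. Let $U_{j,+}$ exchange systems $1$ and $j$. Let $U_{j,-}$ flip the first system and then make the same exchange. Put $U_\omega=1$ for unlabeled strings. Define $B$ as $\Gamma^{\otimes n}\otimes\mathrm{id}_f$ followed by the unitary $\sum_\omega\Pi_\omega\otimes U_\omega$. Then, for all $t\in\mathcal A_f$,
$$B^*(w_\omega\otimes t)=\rho^{\otimes n}\otimes U_\omega^\dagger tU_\omega .$$
Now $U_{j,\pm}^\dagger t_lU_{j,\pm}$ equals $\pm t_1$ if $l=j$, and is independent of the sign otherwise. So (8) holds with $s_j=w_{j,+}-w_{j,-}$ and $Q=2\rho^{\otimes n}\otimes t_1$. ◀

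### B.2 Indistinguishable models

We pass a correlation along a chain of siblings, in the manner of the parity constructions of [12].

**Proof of Theorem 15.** The adjoints of the accessible branches at $Y$, including the identity, span a proper subspace of the real-linear maps on the self-adjoint part of $\mathcal A_Y$. Hence there is a non-zero linear map $b:\mathcal A_Y\to\mathcal A_Y$, preserving self-adjointness, with
$$\mathrm{Tr}(b\circ\phi^*)=0\quad\text{for every accessible branch }\phi.\tag{10}$$
Let $m=\dim\mathcal A_Y$, which is at least $2$. Choose full-rank states $\eta_1,\dots,\eta_m$ forming a basis of the dual space. Write $b(E)=\sum_j\eta_j(E)b_j$, with each $b_j$ self-adjoint.

Choose a shortest chain of siblings $Y=Y_0,Y_1,\dots,Y_k$ ending at a child of $Y$. Let $X_i$ be a common parent of $Y_{i-1}$ and $Y_i$. The $X_i$ are distinct, since otherwise the chain could be shortened. None is $Y$, since then $Y_{i-1}$ would already be a child of $Y$. An $X_i$ may coincide with some other $Y_j$, which does not affect the construction. If $Y$ is directly confounded, then $k=1$. In particular, $k\geq2$ occurs only for type III.

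*Common-cause maps.* At $X_1$ use $A$ from Lemma 21 in the first model and $A'$ in the second. This is the only difference between the models. At $X_i$ for $i\geq2$, use $B$ from Lemma 22. In each case send $e$ to $Y_{i-1}$ and $f$ to $Y_i$. At $Y$, use the identity onto the edge $Y\to Y_k$. Every other edge carries the trivial object. Every locus other than $Y,X_1,\dots,X_k$ is a two-level system whose common-cause map is discarding. All these maps belong to $\mathcal D$.

*Mechanisms.* Let $\nu$ denote the normalized trace. Off the chain $Y_0,\dots,Y_k$, put $h_X(E)=\nu(E)1$. On the chain, put
$$h_Y(E)=\sum_j\eta_j(E)p_j,\qquad h_{Y_i}(E)=\nu(E)1+\varepsilon\,\nu(\sigma_iE)N_i\quad(1\leq i\leq k),$$
where $\sigma_i=\mathrm{diag}(1,-1,0,\dots,0)$ and $N_i=\sum_lt_l^{(i)}\otimes s_l^{(i)}$. The factors of $N_i$ are as follows.

- The operator $t^{(i)}_l$ acts on the edge $X_i\to Y_i$. It is $q_l$ for $i=1$, and $t_l$ otherwise.
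- For $i<k$, the operator $s_l^{(i)}$ is $s_l$ on the edge $X_{i+1}\to Y_i$.
- The operator $s_l^{(k)}$ is $b_l/\pi_l$ on the edge $Y\to Y_k$.

The mechanism at $Y$ is strictly positive because the $\eta_j$ have full rank. The mechanism at $Y_i$ has Choi matrix proportional to $1+\varepsilon\,\sigma_i\otimes N_i^{\mathsf T}$. Classically, this is the diagonal matrix of its entries. It is therefore a strictly positive channel when $\varepsilon\|N_i\|<1$. Fix such an $\varepsilon>0$.

*The difference of the combs.* Expand the mechanisms in $(W-W')(\bigotimes E_X)$, and consider a term containing $p_j$. By (7), it vanishes unless $Y_1$ contributes the summand of $N_1$ with $l=j$. If $k\geq2$, that summand places $s_j$ on an output of $X_2$. By (8), the term then vanishes unless $Y_2$ contributes the summand of $N_2$ with $l=j$. Continuing along the chain and summing over $j$, we obtain
$$(W-W')\Big(\bigotimes_XE_X\Big)=\varepsilon^k\prod_{i=1}^k\nu(\sigma_iE_{Y_i})\prod_{X\notin\{Y_0,\dots,Y_k\}}\nu(E_X)\ \cdot\ b(E_Y)\otimes R\otimes Q^{\otimes(k-1)}.\tag{11}$$
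Here $b(E_Y)$ acts at $Y$, $R$ at $X_1$, and the copies of $Q$ at $X_2,\dots,X_k$, with identities elsewhere.

Thus $W-W'=b\otimes\Lambda$ for a non-zero linear map $\Lambda$ on the loci other than $Y$. The combs differ. By (1) and (10), they give equal probabilities whenever the branch at $Y$ is accessible.

*The size of the difference.* Let $k=1$. The $q_l$ are orthogonal and $\pi_l\geq1/(2m)$, so $\|N_1\|\leq2m\max_l\|b_l\|$. We may take $\varepsilon=(4m\max_l\|b_l\|)^{-1}$. Choose an effect $0\leq E\leq1$ and a state $\tau$ with $\tau(b(E))\neq0$. Use an instrument with branch $(E,\tau)$ at $Y$, and one with effect $\mathrm{diag}(1,0)$ at the two-level locus $Y_1$. At all other loci, discard the input and prepare a state, choosing $u_0$ at $X_1$. By (11), the two probabilities differ by $c=\varepsilon|\tau(b(E))|/2$. All the choices entering $c$ depend only on the object and accessible set at $Y$. ◀

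**Verification of Example 18.** All bits take values $\pm1$. The root $X_i$ is a uniform pair $(x_i,x_i')$. The locus $Y_1$ is a pair $(y_1,y_1')$, and the other loci are single bits.

In the first model, $X_i$ sends $b_i$ to $Y_i$ and $e_i$ to $Z$ with probability
$$\tfrac14(1+\gamma_ib_i+\alpha_ie_i+\beta_ib_ie_i),\qquad(\gamma_i,\alpha_i,\beta_i)=\tfrac1{100}(x_ix_i',\,x_i,\,x_i').$$
The locus $Y_1$ sends $u$ to $Y_2$ and $u'$ to $Y_4$ with probability
$$\tfrac14\big(1+\tfrac1{64}y_1'u+\tfrac14y_1y_1'u'+\tfrac14y_1uu'\big).$$
The loci $Y_2,Y_3,Y_4$ pass on their values unchanged. The mechanisms make $y_1'$ uniform and independent, and give $y_1,y_2,y_3,y_4,z$ the respective conditional means
$$b_1/2,\qquad ub_2/2,\qquad y_2b_3/2,\qquad u'y_3/2,\qquad e_1e_2e_3/2 .$$

For the second model, replace $(\alpha_i,\beta_i)$ by $(\beta_i/2,\,2\alpha_i)$ for $i=1,3$, and by $(\beta_2/16,\,16\alpha_2)$ for $i=2$. Give $z$ the conditional mean $y_4e_1e_2e_3/2$.

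Both models are strictly positive. In each two-output common-cause map, the four coefficients are linearly independent functions of the input, so the map is surjective.

Write the observed joint distribution as an affine function of $z$. Its constant term does not involve the $\alpha_i$ or $\beta_i$, and is the same in both models. Put $w=y_1y_3y_4$. In the first model, summing over the edge variables shows that the coefficient of $z$ is a constant multiple of
$$\big(1+\tfrac18wy_1'\big)\big(\alpha_1+\tfrac12y_1\beta_1\big)\big(\alpha_2+\tfrac1{16}y_2w\beta_2\big)\big(\alpha_3+\tfrac12y_2y_3\beta_3\big).$$
The replacements multiply the last three factors by $y_1$, $y_2w$, and $y_2y_3$. The product of these signs is $y_4$, which cancels the extra $y_4$ in the mechanism of $Z$. So the observed distributions agree. Identity instruments add no information, since they are sums of passive observation branches.

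When the $X_i$ and $Y_4$ are set by intervention, however, the mean of $z$ is $\alpha_1\alpha_2\alpha_3/2$ in the first model and $y_4\beta_1\beta_2\beta_3/128$ in the second. Only the latter depends on $y_4$. ◀
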